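# Generic uniqueness of the projection regression depth median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection regression depth (PRD) induces a high-breakdown regression median. Zuo (2019) stated that this median is unique under a quasi-convexity condition and a strict monotonicity condition. We show that no distribution meets the second condition, and that the first fails already in the normal model.

We then prove a uniqueness theorem that uses neither. For the standard pair (Med, MAD) and in every dimension, the median is unique except on a set of densities covered by countably many Lipschitz hypersurfaces. No symmetry, smoothness or moment assumption is needed. The result is sharp: the exceptional set is dense, and it disconnects some ball of densities. We also give checkable conditions for uniqueness in approximately linear models, and show that the sample median can be non-unique with positive probability.

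**Key words and phrases:** uniqueness, projection regression depth, regression median, misspecified model, Lipschitz hypersurface.

**Running title:** Generic uniqueness of the PRD median.

## 1 Introduction

Consider fitting a response $y$ by $x^\top\beta$, where $x=(1,z^\top)^\top$, $z\in\mathbb R^{p-1}$ and $p\ge2$. A notion of depth ranks the candidate parameters $\beta$, and a deepest candidate is called a regression median. Two prominent notions are the regression depth of Rousseeuw and Hubert (1999) [7] and the projection regression depth of Zuo (2018a) [9]. The latter is based on the projection estimates of Maronna and Yohai (1993) [6].

If the conditional median of $y$ is exactly linear, the PRD median equals the true parameter ([6]; Zuo (2018b) [10], Proposition 3.2). Robust methods, however, are meant for distributions outside the exact model. There the median minimizes a nonconvex function, and it must be unique before it can serve as a target of estimation.

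Zuo (2019) (Z19) [11] addressed this problem. Proposition 4.3 of Z19 asserts existence and uniqueness under conditions that include quasi-convexity and strict monotonicity. As Section 2.3 shows, the monotonicity condition cannot be satisfied, so that proposition applies to no distribution.

For which distributions, then, is the PRD median unique? We obtain three answers.

* It is unique outside an exceptional set of codimension one (Proposition 4.2, our main result). In particular, it is unique for a dense $G_\delta$ set of densities, and almost surely after a random exponential tilt of any positive density.
* The exceptional set is dense (Proposition 4.1). Hence no condition that is stable under small total variation perturbations can guarantee uniqueness.
* It is unique for small departures from a linear regression function, under explicit assumptions on the design and the errors (Proposition 4.3).

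Results of this kind are known for other problems. Erdős (1946) [4] and Zajíček (1978) [8] showed that the points having several nearest points in a given set form a thin set. We borrow from this work the idea of covering by Lipschitz hypersurfaces through a cone condition. Arnaudon and Miclo (2014) [1] and Cox (2020) [3] proved almost sure uniqueness of certain nonconvex minimizers. Huckemann and Lytchak (2026) [5] proved that uniqueness and non-uniqueness of Fréchet means are both dense, under assumptions on the underlying space. The PRD criterion is a supremum of medians, so two deepest fits must be separated in all directions at once. Lemma 4.1 provides this step.

Section 2 defines the median, proves its existence and stability, and examines the conditions of Z19. Section 3 gives two examples. Section 4 contains the general results, and Section 5 concludes.

## 2 Maximum depth functionals (regression medians)

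### 2.1 Median induced from projection regression depth

Let $P$ be the law of $(y,z)$ on $\mathbb R^p$. Write $\mathbb S$ for the unit sphere of $\mathbb R^p$ and $\mathbf e_1,\dots,\mathbf e_p$ for the standard basis. Let Med denote the midpoint of the interval of medians. Put

$$g_P(\beta,v)=\operatorname{Med}_{x^\top v\ne0}\frac{y-x^\top\beta}{x^\top v},\qquad U_P(\beta)=\sup_{v\in\mathbb S}|g_P(\beta,v)|.$$

With the pair (Med, MAD) fixed in Z19, the depth is $\mathrm{PRD}(\beta;P)=(1+U_P(\beta)/\mathrm{MAD}(y))^{-1}$. The scale does not involve $\beta$, so the PRD medians are the elements of

$$M(P)=\{\beta:U_P(\beta)=V(P)\},\qquad V(P)=\inf_\beta U_P(\beta).$$

We drop the subscript $P$ when it is clear. The definition gives

$$g(\beta,-v)=-g(\beta,v),\qquad g(\beta+tv,v)=g(\beta,v)-t. \tag{1}$$

Thus $U=\sup_v g$. Taking $v$ along $\beta'-\beta$, as in the bias bounds of [6] and [10], gives

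$$\|\beta-\beta'\|\le U(\beta)+U(\beta'). \tag{2}$$

In particular, there is at most one median when $V(P)=0$.

### 2.2 Existence and stability

For a finite signed measure $\nu$ with total variation norm $\|\nu\|$, define

$$\psi_\nu(\gamma,v)=\int\operatorname{sgn}(y-x^\top\gamma)\operatorname{sgn}(x^\top v)\,d\nu,\qquad G_\nu(\beta,t,v)=\psi_\nu(\beta+tv,v).$$

Both functions are linear in $\nu$ and bounded by $\|\nu\|$. They are jointly continuous if $\nu$ has a density. If $P$ has a density, then $G_P(\beta,t,v)=E\operatorname{sgn}(R-t)$, where $R=(y-x^\top\beta)/x^\top v$.

Let $\mathcal P$ be the class of laws with a density for which every such ratio $R$ has a strictly increasing distribution function. It contains every law for which $z$ has a density and $y$ has a positive conditional density. We identify laws with densities and use the $L^1$ metric.

The class $\mathcal P$ is convex. It is also a $G_\delta$ subset of the complete space of all densities. Indeed, for each $k\ge1$ the requirement that $G_P(\beta,t,v)>G_P(\beta,t+1/k,v)$ on a given compact set of $(\beta,t,v)$ is open. Hence $\mathcal P$ is a Baire space.

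**Lemma 2.1** Let $P\in\mathcal P$.

(i) $M(P)$ is nonempty and compact, and $U_P(\beta)-t$ has the same sign as $\max_vG_P(\beta,t,v)$.

(ii) If $P_n$ are laws with $\sup|\psi_{P_n}-\psi_P|\to0$, then $V(P_n)\to V(P)$. Moreover, every sequence $\beta_n\in M(P_n)$ is bounded and has all its limit points in $M(P)$.

**Proof:** (i) The function $t\mapsto G_P(\beta,t,v)$ decreases strictly and vanishes at $t=g_P(\beta,v)$. Hence $g_P$ and $U_P$ are continuous, and the sign statement holds. By (2), $U_P(\beta)\to\infty$ as $\|\beta\|\to\infty$.

(ii) For any law $Q$, $G_Q(\beta,t,v)<0$ implies $g_Q(\beta,v)\le t$, and $G_Q(\beta,t,v)>0$ implies $g_Q(\beta,v)\ge t$. Taking $t=g_P(\beta,v)\pm\delta$ shows that $U_{P_n}\to U_P$ uniformly on compact sets. By (2), any $\beta$ with $U_{P_n}(\beta)\le U_{P_n}(0)$ satisfies $\|\beta\|\le2U_{P_n}(0)$. Both claims follow. ∎

The subject of this article is the set

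$$\mathcal N=\{P\in\mathcal P:\ M(P)\text{ has more than one point}\}.$$

### 2.3 The conditions of Z19

Z19 allows a general location functional $T$ in place of Med. Write $g_T$ for the resulting function. Three of the assumptions there are relevant here.

* **(A1)** is equivariance. It implies $g_T(\beta,-v)=-g_T(\beta,v)$.
* **(A3)** requires, among other things, that $g_T(\cdot,v)$ be quasi-convex for every $v$.
* **Strict monotonicity at $0$** requires $g_T(0,v)>g_T(\beta,v)$ for every $v\in\mathbb S$ whenever $x^\top\beta>0$ identically.

**Proposition 2.1** (i) No functional and no distribution satisfy both (A1) and strict monotonicity at $0$. (ii) For $T=\mathrm{Med}$, (A3) fails when $(y,z)$ is standard normal.

**Proof:** (i) Since $x^\top\mathbf e_1=1$, we would have $g_T(0,v)>g_T(\mathbf e_1,v)$ for every $v$. Replacing $v$ by $-v$ reverses this inequality.

(ii) Work in the plane of the first two coordinates, with $v$ proportional to $(-1,1)$. By (A3) for $\pm v$, the zero set of $g(\cdot,v)$ is convex. It contains $0$, and by (1) it meets each line parallel to $v$ exactly once. It is therefore a line $\mathbb Rk$, and

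$$E\big[(1-2\Phi(s\,x^\top k))\operatorname{sgn}(z_1-1)\big]=0\quad\text{for all }s.$$

Differentiating at $s=0$ shows that $x^\top k$ is a multiple of $z_1-a$, where $a=-2\Phi'(1)/(2\Phi(1)-1)\approx-0.709$. Letting $s\to\infty$ gives $P(a<z_1<1)=1/2$. But this probability is about $0.602$. ∎

## 3 Examples of regression medians

The conclusion of Proposition 4.3 of Z19 can fail for (Med, MAD), both for populations and for samples.

**Example 3.1 (A normal mixture with several medians, any $p\ge2$).** Let $J$ take the values $-1,0,1$ with probabilities $0.3,0.4,0.3$. Let $\zeta,\xi_1,\dots,\xi_{p-1}$ be standard normal, with all variables independent. Set

$$y=|J|+\sigma\zeta,\qquad z_1=10J+\sigma^2\xi_1,\qquad z_i=\sqrt\sigma\,\xi_i\quad(i\ge2).$$

We claim that, for small $\sigma$, no median has $\beta_2=0$.

Let $\beta^\circ=\mathbf e_2/10$ and $R=(y-x^\top\beta^\circ)/x^\top v$. The numerator equals $\sigma(\zeta-\sigma\xi_1/10)$ if $J\in\{0,1\}$, and it tends to $2$ if $J=-1$. Take any sequences $\sigma\to0$ and $v\to v^*$. Since $\zeta$ is independent of $x$, we have $P(R>0\mid J=j)\to1/2$ for $j=0,1$.

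* If $v^*\ne\pm\mathbf e_2$, then given $J=0$ we have $\sigma/x^\top v\to0$ and hence $R\to0$ in probability. Thus $\limsup P(R>1/4)\le0.15+0.3$.
* If $v^*=\pm\mathbf e_2$, then $R\to0$ given $J=1$, and $|R|\to1/5$ given $J=-1$. Thus $\limsup P(R>1/4)\le0.2$.

By compactness, $U(\beta^\circ)\le1/4$ for small $\sigma$. By (2), every median then satisfies $\|\beta-\beta^\circ\|\le1/2$, and in particular $|\beta_1|\le1/2$.

For such $\beta$ with $\beta_2=0$, we have $y-x^\top\beta=|J|-\beta_1+o_P(1)$ uniformly. Since $P(|J|=1)=0.6$, it follows that $U(\beta)\ge g(\beta,\mathbf e_1)\ge1/3$ for small $\sigma$. This proves the claim.

The law is invariant under $z_1\mapsto-z_1$, so its medians come in mirror pairs. The average of such a pair is not a median. In particular, PRD need not decrease along rays from a deepest point. ∎

**Example 3.2 (Exactly two sample medians, with positive probability).** Let $p=2$ and $n=2k+3$ with $k\ge1$. As in [7], represent observation $i$ by the line $\{\gamma:x_i^\top\gamma=y_i\}$ in the parameter plane. Every line not parallel to $\mathbf e_1$ arises in this way.

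For a line $\ell$, let $m(\ell)$ be the median of its crossings with the data lines not parallel to it, counted with multiplicity. Then

$$U(\beta)=\sup_{\ell\ni\beta}\|m(\ell)-\beta\|.$$

Take as three data lines the sides of a nearly equilateral triangle $ABC$. Let $AB$ be the strictly longest side, with length $c$, and let all three heights exceed $c/2$. Regard $C$ as lying above $AB$, at height $h$.

Choose points $D_1,D_2$ near the midpoint of $AB$, in the order $A,D_1,D_2,B$, so that $h|D_2B|/|D_1B|>c/2$. Let $I$ be the open arc of directions from the open segment $D_1D_2$ to $C$.

The other data lines form $k$ pairs. Pair $j$ bounds a convex wedge that contains the triangle in its interior. The directions from the apex into this wedge form a closed arc $I_j\subset I$, and the arcs $I_j$ are disjoint.

Consider a line that meets the triangle. It crosses pair $j$ once on each side of the triangle, unless its direction lies in $I_j$. In that case it crosses the pair once or twice below the triangle, and not above.

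Let $\ell$ pass through $A$ and not be a side. Then $A$ is a double crossing. If the direction of $\ell$ lies in some $I_j$, then $\ell$ crosses the line $BC$ above $A$. In all cases, the numbers of crossings on the two sides of $A$ differ by at most one, so $m(\ell)=A$. The same holds at $B$. On each side of the triangle, $m$ is the midpoint of that side. Hence $U(A)=U(B)=c/2$.

Every other $\beta$ has $U(\beta)>c/2$, as the following cases show.

* If $\beta$ lies on none of the three side lines, then $U(\beta)\ge\max(|\beta A|,|\beta B|)>c/2$.
* If $\beta\ne A,C$ lies on the line $AC$, then $U(\beta)\ge|\beta B|>c/2$. The line $BC$ is treated in the same way.
* If $\beta=C$, use a direction interior to $I_1$. The median crossing lies on $AB$, so $U(C)\ge h$.
* If $\beta$ lies on the line $AB$ outside the segment, use $\ell=AB$.
* If $\beta$ lies in the open segment $AB$ but not strictly between $D_1$ and $D_2$, the line $\beta C$ has median $C$.
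* If $\beta$ lies strictly between $D_1$ and $D_2$, use the line parallel to $D_1C$. Its median is the point where it leaves the triangle, at height $h|\beta B|/|D_1B|>c/2$.

Thus $M(P_n)=\{A,B\}$. Rotate the configuration so that no data line is parallel to $\mathbf e_1$. All the requirements persist under small perturbations of the data.

So under any positive density, and for every odd $n\ge5$, there are exactly two sample medians with positive probability. This contradicts Remark 4.1(IV) of Z19. Omitting the directions with some $x_i^\top v=0$ does not restore uniqueness, since then $U(A)=U(B)=0$. ∎

## 4 Uniqueness of regression medians

### 4.1 Non-uniqueness of the PRD median

The behavior in Example 3.1 occurs arbitrarily close to every law.

**Proposition 4.1** For every $p\ge2$, the set $\mathcal N$ is dense in $\mathcal P$.

**Proof:** Suppose that an open ball $\mathcal B$ of $\mathcal P$ misses $\mathcal N$. By Lemma 2.1, the median $\beta^*(P)$ is continuous on $\mathcal B$. After shrinking $\mathcal B$, we may assume that $\|\beta^*\|\le K$ there for some $K$.

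*Step 1: $V$ does not vanish identically on $\mathcal B$.* Let $P\in\mathcal B$, and let $\Lambda_\sigma$ be the normal law with mean $(y,z)=(K+1,0)$ and covariance $\sigma^2I$. Fix $s>0$ so small that all the laws $(1-s)P+s\Lambda_\sigma$ lie in $\mathcal B$.

If $V$ vanished on these laws, each would have $\psi(\beta^*,\cdot)\equiv0$. Letting $\sigma\to0$ along a subsequence would give a $\beta$ with

$$(1-s)\psi_P(\beta,v)+s\operatorname{sgn}(v_1)=0\quad\text{whenever }v_1\ne0.$$

This contradicts the continuity of $\psi_P$. After shrinking $\mathcal B$ and enlarging $K$, we may therefore assume that $1/K\le V\le K$ on $\mathcal B$.

*Step 2: a family of perturbations.* Choose a law $Q$ with a smooth compactly supported density, and $\eta>0$, such that $(1-\eta)Q+\eta\Lambda\in\mathcal B$ for every $\Lambda$ with a positive density.

The function $\psi_Q$ is smooth on $\mathbb R^p\times\mathbb S$. Near $v=\pm\mathbf e_1$, the factor $\operatorname{sgn}(x^\top v)$ is constant on the support of $Q$. Elsewhere, the boundary of the half-space $\{z:x^\top v>0\}$ moves smoothly with $v$.

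Let $L$ be a large integer. For $1\le j\le L$, put

$$\theta_j=-\frac\pi2+\frac{(j-1/2)\pi}{L},\qquad w_j=(\tan\theta_j,0,\dots,0)^\top\in\mathbb R^{p-1},\qquad x_j=(1,w_j^\top)^\top.$$

Let $k(v)=\#\{j:x_j^\top v=0\}$. Every point of $\mathbb S$ lies within $\pi/L$ of a point with $k\ge1$.

For $b\in\mathbb R^p$, let $\Lambda_{b,\sigma}$ be the law of

$$z=w_j+\sigma\xi,\qquad y=x^\top b+\sigma\zeta,$$

where $j$ is uniform, $\xi$ and $\zeta$ are standard normal, and the three are independent. Put $P_b=(1-\eta)Q+\eta\Lambda_{b,\sigma}\in\mathcal B$.

The map $b\mapsto\beta^*(P_b)+\sqrt\sigma\,\mathbf e_1$ is continuous and bounded. By Brouwer's theorem it has a fixed point $b=b_\sigma$. Put $t=V(P_b)$. Let $\sigma\to0$ along a sequence on which $b\to b_0$ and $t\to t_0\in[1/K,K]$, and define

$$F(v)=(1-\eta)G_Q(b_0,t_0,v)-\eta.$$

*Step 3: comparison of $b$ with the median.* Since $U_{P_b}(b)\ge t$, there is $v_\sigma$ with $G_{P_b}(b,t,v_\sigma)\ge0$. We may assume that $v_\sigma\to v^*$.

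In component $j$ of $\Lambda_{b,\sigma}$, the ratio $R=\sigma\zeta/x^\top v_\sigma$ is symmetric, so $E\operatorname{sgn}(R-t)\le0$. If $x_j^\top v^*\ne0$, this expectation tends to $-1$. Hence

$$F(v^*)+\eta k(v^*)/L\ge0. \tag{3}$$

On the other hand, $b-\sqrt\sigma\,\mathbf e_1$ is the median, so $G_{P_b}(b-\sqrt\sigma\,\mathbf e_1,t,v')\le0$ for all $v'$. Given $v$, let $v'$ be the unit vector along $v+\sigma^{3/4}\mathbf e_1$. In each component with $x_j^\top v=0$, the ratio is

$$(1+o(1))\,\frac{\sqrt\sigma+\sigma\zeta}{\sigma^{3/4}+O_P(\sigma)},$$

which tends to $+\infty$ in probability. Every other component has $E\operatorname{sgn}(R-t)\ge-1$. Hence

$$F(v)+2\eta k(v)/L\le0\quad\text{for all }v. \tag{4}$$

Together, (3) and (4) give $k(v^*)=0$ and $F(v^*)=0=\max F$. By smoothness, $F(v)\ge-C\|v-v^*\|^2$, where $C$ depends only on $Q$ and $K$.

Apply (4) to a $v$ within $\pi/L$ of $v^*$ with $k(v)\ge1$. This gives $2\eta/L\le C\pi^2/L^2$, which is false for large $L$. ∎

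### 4.2 Uniqueness of the PRD median

Let $\mathcal L=\{\nu\in L^1(\mathbb R^p):\int\nu=0\}$. A *Lipschitz hypersurface* is a set of the form

$$\{P_0+\omega+F(\omega)\nu:\ \omega\in\mathcal E\},$$

where $P_0$ is a density, $\mathcal L=\mathcal E\oplus\mathbb R\nu$ with $\nu\ne0$ and $\mathcal E$ closed, and $F:\mathcal E\to\mathbb R$ is Lipschitz. Write $C_0(\mathbb R^p)$ for the continuous functions vanishing at infinity, with the supremum norm.

**Proposition 4.2** Let $p\ge2$.

(i) Every $P\in\mathcal P$ has a PRD median. It is unique except on a set covered by countably many Lipschitz hypersurfaces.

(ii) $\mathcal P\setminus\mathcal N$ is a dense $G_\delta$ subset of $\mathcal P$.

(iii) Let $P_0$ have a positive density, and let $h_1,h_2,\dots$ span a dense subspace of $C_0(\mathbb R^p)$. Let $\lambda_1,\lambda_2,\dots$ be independent random variables with densities, such that $W=\sum_i\lambda_ih_i$ converges uniformly almost surely. Then the law proportional to $e^WP_0$ has a unique PRD median almost surely.

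(iv) The codimension in (i) is sharp: there is a ball $\mathcal B$ of $\mathcal P$ for which $\mathcal B\setminus\mathcal N$ is disconnected.

**Proof:** We first construct a perturbation that favors one given fit over another in all directions simultaneously.

**Lemma 4.1** Let $\beta\ne\beta'$ and $t>0$. There is $\varphi\in C_c^\infty(\mathbb R^p)$ such that $\nu=\partial\varphi/\partial y$ satisfies

$$G_\nu(\beta,t,v)<0<G_\nu(\beta',t,v)\quad\text{for all }v\in\mathbb S.$$

**Proof of the lemma:** Integrating in $y$ gives

$$G_\nu(\beta,t,v)=-2\int\varphi\big(x^\top(\beta+tv),z\big)\operatorname{sgn}(x^\top v)\,dz. \tag{5}$$

The pairs $(-G_\nu(\beta,t,\cdot),G_\nu(\beta',t,\cdot))$ form a linear subspace of $C(\mathbb S)\times C(\mathbb S)$. Suppose that it misses the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\pi,\pi'$ on $\mathbb S$, not both zero, such that

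$$\int G_\nu(\beta,t,v)\,d\pi(v)=\int G_\nu(\beta',t,v)\,d\pi'(v)\quad\text{for all }\varphi.$$

Let $\mu$ and $\mu'$ be the images of $\pi$ and $\pi'$ under $v\mapsto\beta+tv$ and $v\mapsto\beta'+tv$, respectively. Let $\mu_x$ and $\mu'_x$ be the images of $\mu$ and $\mu'$ under $\gamma\mapsto x^\top\gamma$.

In (5), take $\varphi=a(y)b(z)$. Here $b\in C_c^\infty$ is arbitrary, and $a$ runs through a countable subset of $C_c^\infty(\mathbb R)$ that is dense in $C_0(\mathbb R)$. For almost every $z$, we obtain the equality of signed measures

$$\operatorname{sgn}(u-x^\top\beta)\,\mu_x(du)=\operatorname{sgn}(u-x^\top\beta')\,\mu'_x(du). \tag{6}$$

For each $v$, the set $\{z:x^\top v=0\}$ is null. By Fubini's theorem, $\mu_x\{x^\top\beta\}=\mu'_x\{x^\top\beta'\}=0$ for almost every $z$. Taking total variation measures in (6) therefore gives $\mu_x=\mu'_x$ for almost every $z$.

Now use the Cramér–Wold argument. The Fourier transforms of $\mu$ and $\mu'$ agree on the corresponding lines $\mathbb Rx$, whose union is dense in $\mathbb R^p$. Hence $\mu=\mu'\ne0$.

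Returning to (6) and using Fubini's theorem again, we find a point $\gamma$ such that $\|\gamma-\beta\|=\|\gamma-\beta'\|=t$ and

$$\operatorname{sgn}x^\top(\gamma-\beta)=\operatorname{sgn}x^\top(\gamma-\beta')\quad\text{for almost every }z.$$

Two nonzero affine functions with the same sign almost everywhere are positive multiples of each other. The vectors $\gamma-\beta$ and $\gamma-\beta'$ have the same length, so they are equal. This contradicts $\beta\ne\beta'$. ∎

We return to the proposition.

*(i)* Existence is part of Lemma 2.1. By (2), $V(P)>0$ for every $P\in\mathcal N$.

By Lemma 4.1 and continuity, the set $\{(\beta,\beta',t):\beta\ne\beta',\,t>0\}$ is covered by countably many compact subsets $\Theta_j$ with the following property. There are $\nu_j\in\mathcal L$, smooth and compactly supported, and $\kappa_j>0$ such that

$$G_{\nu_j}(\beta,t,v)\le-\kappa_j,\qquad G_{\nu_j}(\beta',t,v)\ge\kappa_j\qquad\text{for }(\beta,\beta',t)\in\Theta_j,\ v\in\mathbb S.$$

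Let $\mathcal N_j$ consist of the $P\in\mathcal P$ that have medians $\beta,\beta'$ with $(\beta,\beta',V(P))\in\Theta_j$. Then $\mathcal N=\bigcup_j\mathcal N_j$, and each $\mathcal N_j$ is closed in $\mathcal P$ by Lemma 2.1. We claim that

$$P_1,P_2\in\mathcal N_j,\quad P_2-P_1=\tau\nu_j+\omega\quad\Longrightarrow\quad\kappa_j|\tau|\le\|\omega\|. \tag{7}$$

Suppose not. After exchanging $P_1$ and $P_2$ if necessary, we have $\tau>0$ and $\|\omega\|<\kappa_j\tau$.

Let $\beta$ be the first median in a triple for $P_1$. Since $G_{P_1}(\beta,V(P_1),v)\le0$, linearity gives

$$G_{P_2}(\beta,V(P_1),v)\le-\kappa_j\tau+\|\omega\|<0\quad\text{for all }v.$$

Thus $V(P_2)<V(P_1)$. Now let $\beta'$ be the second median in a triple for $P_2$. In the same way,

$$G_{P_1}(\beta',V(P_2),v)\le-\kappa_j\tau+\|\omega\|<0\quad\text{for all }v.$$

Thus $V(P_1)<V(P_2)$. This contradiction proves (7).

Let $\mathcal E$ be a closed complement of $\mathbb R\nu_j$ in $\mathcal L$. By (7), $\mathcal N_j$ is the graph of a Lipschitz function on a subset of $\mathcal E$. A real Lipschitz function extends to the whole space, so $\mathcal N_j$ lies in a Lipschitz hypersurface.

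*(ii)* Given $P\in\mathcal P$, let $P'$ be a mixture of $P$ with a small amount of the standard normal law. Then $P'+\tau\nu_j\in\mathcal P$ for small $|\tau|$. By (7), at most one of these laws lies in $\mathcal N_j$. Hence the closed set $\mathcal N_j$ is nowhere dense, and Baire's theorem applies.

*(iii)* For $w\in C_0(\mathbb R^p)$, let $P_w$ be the law proportional to $e^wP_0$. The $L^1$ derivative of $s\mapsto P_{w+sh}$ at $s=0$ is

$$D_wh=\Big(h-\int h\,dP_w\Big)P_w.$$

Let $H$ be the countable set of finite rational combinations of the $h_i$. It is dense in $L^1(P_w)$. Since $P_w$ has a positive density, $\{D_wh:h\in H\}$ is dense in $\mathcal L$. Therefore $\{w:P_w\in\mathcal N\}$ is covered by the countably many Borel sets

$$E_{j,h}=\{w:\ P_w\in\mathcal N_j,\ \|D_wh-\nu_j\|<\kappa_j\},\qquad h\in H\setminus\{0\}.$$

If $w\in E_{j,h}$, then (7) shows that $P_{w+sh}\notin\mathcal N_j$ for all small $s\ne0$. So $E_{j,h}$ meets every line parallel to $h$ in a discrete, hence countable, set.

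Suppose that $h$ is a combination of $h_1,\dots,h_m$, and condition on $(\lambda_i)_{i>m}$. The vector $(\lambda_1,\dots,\lambda_m)$ has a density. By Fubini's theorem, the event $W\in E_{j,h}$ has probability zero.

*(iv)* By Lemma 2.1, there is an open ball $\mathcal B$, centered at the law of Example 3.1, in which no law has a median with $\beta_2=0$. Let $\mathcal B_\pm$ consist of the laws in $\mathcal B$ all of whose medians satisfy $\pm\beta_2>0$. These two sets are open and disjoint, and they cover $\mathcal B\setminus\mathcal N$.

The set $\mathcal B\setminus\mathcal N$ is nonempty by (ii), and it is invariant under $z_1\mapsto-z_1$. It therefore meets both $\mathcal B_+$ and $\mathcal B_-$. ∎

**Remarks 4.1**

(I) Part (iii) covers logistic Gaussian series with arbitrarily small coefficients. The density $P_0$ may be rough, heavy-tailed and far from any linear model.

(II) If $P\in\mathcal P\setminus\mathcal N$, then almost surely the sample medians exist for large $n$, and every choice of them converges to the population median. Indeed, $\psi_{P_n}\to\psi_P$ uniformly almost surely, because intersections of two half-spaces form a Vapnik–Chervonenkis class. So Lemma 2.1(ii) applies. For existence, note that $U_{P_n}$ is a supremum of continuous functions, is finite at $0$ for large $n$, and tends to infinity by (2).

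### 4.3 Uniqueness in approximately linear models

Proposition 4.2 does not say whether a given law is exceptional. We now give checkable conditions for the model

$$y=x^\top\beta_0+\varepsilon q(z)+e,\qquad\varepsilon\ge0. \tag{8}$$

Here $z$ has a density $h$. The error $e$ is independent of $z$, has median zero, and has a positive, bounded, Lipschitz density $f$. It need not be symmetric.

**Proposition 4.3** In each of the following cases there is $\varepsilon_0>0$ such that the PRD median of (8) is unique for all $\varepsilon\le\varepsilon_0$.

(a) $p=2$, $z$ is bounded, and $q$ is any measurable function with $|q|\le1$. Here $\varepsilon_0$ does not depend on $q$.

(b) $p\ge2$, $h$ is a positive Schwartz function, $f$ has bounded derivatives of all orders, and $q$ is smooth with all derivatives of polynomial growth.

Case (b) includes omitted polynomial terms under a normal design and normal errors.

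**Proof:** By regression equivariance, take $\beta_0=0$. Throughout, $\varepsilon$ is small. The positive constants $c,C$ do not depend on $\varepsilon$, nor on $q$ in case (a).

*Step 1: localization.* Let $m=1-2F_e$, where $F_e$ is the distribution function of $e$. Then

$$\psi(\gamma,v)=E[m(x^\top\gamma-\varepsilon q)\operatorname{sgn}(x^\top v)],$$

$$a(\gamma,v):=-\nabla_\gamma\psi(\gamma,v)=2E[f(x^\top\gamma-\varepsilon q)\,x\operatorname{sgn}(x^\top v)].$$

The function $a$ is bounded and continuous. It is Lipschitz in $(\varepsilon,\gamma)$, uniformly in $v$. Let $a_0(v)$ be its value at $\varepsilon=0$, $\gamma=0$.

We have $a_0(v)^\top v=2f(0)E|x^\top v|>0$. Hence there is $c_0>0$ with $a(\gamma,v)^\top v\ge c_0$ for all small $\varepsilon$ and $\gamma$. For such $\varepsilon$ and $\gamma$, and any unit vectors $u,v$, it follows that

$$|a(\gamma,v)^\top u|\le c_0/2\quad\Longrightarrow\quad\|v\pm u\|\ge c. \tag{9}$$

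Also $|\psi(0,v)|\le C\varepsilon$, so $U(0)\le C\varepsilon$. By (2), $V$ and all medians are $O(\varepsilon)$.

*Step 2: first-order conditions.* Suppose that $\beta$ and $\beta+\rho u$ are medians, where $\|u\|=1$ and $\rho>0$. By (2), $\rho\le2V$. Put

$$\Gamma(v)=G(\beta,V,v)\le0,\qquad\mathcal A=\{v:\Gamma(v)=0\},\qquad A(v)=a(\beta+Vv,v)^\top u.$$

We use the Kolmogorov criterion of Chebyshev approximation (see Cheney (1966) [2]). The origin lies in the convex hull of $\{a(\beta+Vv,v):v\in\mathcal A\}$. Otherwise some vector $b$ would have a positive inner product with all these vectors. Then $\max_vG(\beta+sb,V,v)<0$ for small $s>0$, contrary to the definition of $V$.

So there is a finitely supported probability measure $\pi$ on $\mathcal A$ with $\int a(\beta+Vv,v)\,d\pi=0$. In particular, $\int A\,d\pi=0$. By Taylor's formula, for every $v\in\mathbb S$,

$$0\ge G(\beta+\rho u,V,v)\ge\Gamma(v)-\rho A(v)-C\rho^2. \tag{10}$$

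Hence $A\ge-C\rho$ on $\mathcal A$, and $\int|A|\,d\pi\le C\rho$.

*Step 3: $\pi$ cannot concentrate near two opposite directions.* For any $v_0\in\mathbb S$ and any signs $\chi(v)=\pm1$, put

$$D_v=|\operatorname{sgn}(x^\top v)-\chi(v)\operatorname{sgn}(x^\top v_0)|,\qquad\Delta=\int E[(\|x\|+|q|)D_v]\,d\pi(v).$$

Let $\theta=\int\chi\,d\pi$. We have $\|\int a(\beta,v)\,d\pi\|\le CV$ and $\|a(\beta,v_0)\|\ge c_0$. Comparing $a(\beta,v)$ with $\chi(v)a(\beta,v_0)$ gives $|\theta|\le C(V+\Delta)$.

On $\mathcal A$,

$$\psi(\beta,v)=\int_0^Va(\beta+tv,v)^\top v\,dt\ge c_0V.$$

Moreover, $|m(x^\top\beta-\varepsilon q)|\le C\varepsilon(\|x\|+|q|)$. Therefore

$$c_0V\le\int\psi(\beta,v)\,d\pi\le|\theta|\,|\psi(\beta,v_0)|+C\varepsilon\Delta\le C\varepsilon(V+\Delta).$$

For small $\varepsilon$, this yields

$$V\le C\varepsilon\Delta. \tag{11}$$

*Step 4: case (a).* Let $\alpha(v)=a(\beta,v)^\top u$. By Step 2, $\int|\alpha|\,d\pi\le CV$. The function $\alpha$ is odd and continuous, so it has a zero $v_0$. By (9), $v_0\ne\pm u$.

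Let $v_\tau$ be the unit vector along $v_0+\tau u$. Since $p=2$, each $v\ne\pm u$ has the form $\chi(v)v_\tau$, and this defines $\chi$. Set $\chi(\pm u)=1$.

The product $(x^\top u)(\operatorname{sgn}x^\top v_\tau-\operatorname{sgn}x^\top v_0)$ is zero or has the sign of $\tau$. Thus

$$|\alpha(v)|=2E[f(x^\top\beta-\varepsilon q)\,|x^\top u|\,D_v],$$

and this quantity is nondecreasing as $\tau$ moves away from $0$ in either direction.

Suppose that $|\alpha(v)|\le c_0/2$. Wherever $D_v\ne0$, the vector $x$ is orthogonal to some $v_{\tau'}$ with $\tau'$ between $0$ and $\tau$. By monotonicity and (9), $\|v_{\tau'}\pm u\|\ge c$, so $|x^\top u|\ge c$ there. Also $f(x^\top\beta-\varepsilon q)\ge c$, because its argument is bounded.

Hence $ED_v\le C|\alpha(v)|$. This bound is trivial when $|\alpha(v)|>c_0/2$. It follows that $\Delta\le CV$, and (11) gives $V\le C\varepsilon V$. Since $V\ge\rho/2>0$, this is impossible for small $\varepsilon$.

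*Step 5: case (b).* Suppose that uniqueness fails along a sequence $\varepsilon\to0$. Then $q$ is not affine, since otherwise $V=0$.

We first show that $V\ge c\varepsilon$. If not, then along a subsequence $V/\varepsilon\to0$ and $\beta/\varepsilon\to b$. Since $|\psi(\beta,v)|\le C|g(\beta,v)|\le CV$, dividing by $\varepsilon$ gives

$$E[(q-x^\top b)\operatorname{sgn}(x^\top v)]=0\quad\text{for all }v.$$

The signed measure $(q-x^\top b)h$ then has total mass zero and vanishes on all half-spaces. By Cramér–Wold it is zero, so $q$ is affine. This is a contradiction.

Apply (11) with $v_0=\mathbf e_1$, taking $\chi(v)=1$ if $v_1\ge0$ and $\chi(v)=-1$ otherwise. It gives $\Delta\ge c$. The integrand defining $\Delta$ is bounded and tends to zero as $v\to\pm\mathbf e_1$. So there is a fixed $\eta>0$ such that

$$\pi(\mathcal K)\ge\eta,\qquad\text{where }\mathcal K=\{v\in\mathbb S:\|v\pm\mathbf e_1\|\ge\eta\}.$$

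For $v\ne\pm\mathbf e_1$, the function $\psi$ is smooth in $(\varepsilon,\gamma,v)$. To see this, locally map $\{z:x^\top v>0\}$ to a fixed half-space by a rigid motion depending smoothly on $v$, and differentiate under the integral.

At $(\varepsilon,\beta,V)=0$, the functions $\Gamma$ and $A-a_0^\top u$ vanish identically. Near $\mathcal K$, they and their first two derivatives in $v$ are therefore $O(\varepsilon)$. We claim that

$$A(v)\ge\rho(c\varepsilon^{-1/2}-C)\quad\text{for }v\in\mathcal K\cap\mathcal A. \tag{12}$$

If $a_0(v)^\top u>c_0/2$, this follows from $\rho\le C\varepsilon$. Otherwise $|a_0(v)^\top u|\le c_0/2$, because $A(v)\ge-C\rho$. Then $\|v\pm u\|\ge c$ by (9).

Let $v(s)$ be the unit vector along $v-su$. Then

$$\frac{d}{ds}\Big|_{s=0}a_0(v(s))^\top u=-\frac{4f(0)}{\sqrt{1-v_1^2}}\int_{\{z:\,x^\top v=0\}}(x^\top u)^2h\,dS\le-c.$$

Here $dS$ is surface measure, or counting measure if $p=2$. The integral is positive because $u\ne\pm v$, and the bound is uniform by compactness.

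Consequently, for $s$ in a fixed interval $[0,s_0]$,

$$A(v(s))\le A(v)-cs,\qquad\Gamma(v(s))\ge-C\varepsilon s^2.$$

The second inequality holds because $\Gamma$ attains its maximum $0$ at $v$. Apply (10) at $v(s)$ with $s=\rho/\sqrt\varepsilon\le C\sqrt\varepsilon$. This gives (12).

Finally, (12) and the bound $A\ge-C\rho$ on $\mathcal A$ give

$$0=\int A\,d\pi\ge\rho(\eta c\varepsilon^{-1/2}-C)>0$$

for small $\varepsilon$. This contradiction completes the proof. ∎

## 5 Concluding remarks

**Can the exceptional set be removed?**

It cannot. By Proposition 4.1, every law in $\mathcal P$, including the normal linear model, is a total variation limit of laws with several medians. By Proposition 4.2(iv), there are pairs of laws that cannot be joined within a ball without meeting such a law. Averaging the medians does not help, because the average can lose maximum depth (Examples 3.1 and 3.2). PRD thus shares the defect that Z19 found for regression depth and Carrizosa depth.

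**What is not covered?**

The results of Sections 3 and 4 concern $T=\mathrm{Med}$, and we do not treat other location functionals. The almost sure statement in Proposition 4.2(iii) concerns a random population, and Example 3.2 shows that its analogue for samples is false. We have not settled almost sure sample uniqueness for even $n$ or for $p\ge3$. The constant $\varepsilon_0$ in Proposition 4.3 is not explicit.

**Summary and conclusion**

The PRD median exists for every law in $\mathcal P$. It is unique outside a dense set of codimension one, and it is unique in the approximately linear models of Proposition 4.3. Whenever it is unique, all sample medians converge to it almost surely, whether or not they are unique themselves.
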